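# FINITE LATTICES OF EQUIVALENT NORMS AND OF CONVEX FUNCTIONS IN BRØNDSTED'S CLASS $\mathfrak D$

Claude

*Autonomous unpublished manuscript*

## Synopsis

In a Banach space, consider the closed convex functions whose domains have interior points and which grow at least linearly after subtraction of a continuous linear function. Every finite lattice of such functions is shown to be congruence uniform, that is, obtainable from one point by doubling intervals. If the space is infinite-dimensional, nothing more can be said: every finite congruence uniform lattice occurs between any two distinct comparable functions of the class. Both statements also hold for equivalent norms.

## Introduction

A. Brøndsted [4] studied two operations on closed convex functions, the least majorant and the greatest closed convex minorant, and proved that conjugation interchanges them. His paper ends with two classes of functions on reflexive Banach spaces which are preserved by conjugation. The smaller class $\mathfrak D$ consists of the functions $f$ such that the domains of $f$ and of its conjugate have interior points. For the larger class $\mathfrak C$, relative interior points suffice. We ask how much more can be proved about the two operations in these classes, and we answer by determining the finite lattices that the functions can form.

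The main result is that, in an infinite-dimensional Banach space, the finite lattices of functions in $\mathfrak D$ are exactly the congruence uniform ones. These are the finite bounded homomorphic images of free lattices, introduced by R. McKenzie [10] and described by A. Day [6]. They are also exactly the finite lattices of equivalent norms. In geometric terms, a finite lattice is congruence uniform if and only if it can be realized in some $R^d$ by polytopes *which all have interior points*, with intersection and convex hull as the operations.

Lattices of convex sets have been studied before. A. P. Huhn [9] found identities which hold in each fixed finite dimension. The compact convex subsets of $R^d$ form a join-semidistributive lattice (see G. M. Bergman [3]), and by polarity those with a given interior point satisfy the dual law as well. Congruence uniformity is strictly stronger than these two laws together ([7], Figure 5.5). In the other direction, F. Wehrung and M. Semenova [14] represented every lattice by convex sets and every finite lower bounded lattice by polytopes; see also K. Adaricheva [1]. In the polytope representation of [14], the least element is the empty set. Requiring that it have interior points changes the answer and calls for a different construction.

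Our result also gives a natural family of lattices whose finite sublattices are precisely the congruence uniform lattices. L. Santocanale and F. Wehrung [11] showed that two earlier candidates, the Tamari lattices and the permutohedra, do not have this property.

Section 1 collects the notions needed. In Section 2 necessity is derived from a metric inequality. Section 3 contains the main construction, which imitates the doubling of an interval by an operation on directed graphs. Families of orders were used to represent lattices by B. Šivak [12], and the passage from orders to polyhedra is as in R. P. Stanley [13]. The difficulty here is to make the polyhedra respect both lattice operations. In Section 4 standard operations on polytopes are used to place the construction between two given convex sets. The main theorem follows in Section 5. Section 6 shows that the conditions defining $\mathfrak D$ are both needed, and that in infinite dimensions $\mathfrak C$ contains every countable lattice.

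## 1. Lattices, convex sets and convex functions

Let $L$ be a finite lattice, with least element $0$ and greatest element $1$. The unique lower cover of a join-irreducible element $j$ is denoted $j_*$. For distinct join-irreducible elements $j,k$ we write $j\to k$ if, for some $c\in L$,

$$j\le k\vee c\qquad\text{and}\qquad j\not\le k_*\vee c .$$

Let $I=[u,v]$ be an interval of $L$. Put $L[I]=(L\setminus I)\cup(I\times\{0,1\})$, and let $\theta:L[I]\to L$ be the natural projection. Define $a\le b$ to mean that $\theta a\le\theta b$ and, if both elements lie in $I\times\{0,1\}$, that the second coordinate of $a$ is at most that of $b$. Then $L[I]$ is a lattice and $\theta$ is a homomorphism. We say that $L[I]$ arises by *doubling* $I$.

We use two known theorems.

**1.1.** *For a finite lattice $L$ the following are equivalent* ([6]; [7], 2.39 and 2.44):

(a) *The relation $\to$ has no cycle in $L$ and no cycle in the dual of $L$.*

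(b) *$L$ arises from the one-element lattice by finitely many doublings of intervals.*

Such a lattice is called *congruence uniform*. By (a), the property passes to the dual lattice.

**1.2.** *A lattice identity which fails in some lattice fails in a finite congruence uniform lattice* ([5]).

All Banach spaces are real. The dual of $X$ is $X'$, and $\xi x$ is the value of $\xi\in X'$ at $x$. Balls are closed. A *representation* of a lattice $L$ in $X$ is a family $(C_a)_{a\in L}$ of distinct non-empty closed convex sets such that

$$C_{a\wedge b}=C_a\cap C_b,\qquad C_{a\vee b}=\overline{\operatorname{conv}}\,(C_a\cup C_b).$$

Borrowing a term from [2], we call a set *well positioned* if it satisfies an inequality $\|x\|\le\xi x+\sigma$ with $\xi\in X'$ and $\sigma\in R$. Bounded sets are well positioned.

A convex function on a Banach space $E$ has a non-empty domain and is given the value $+\infty$ outside it. It is *closed* if its epigraph $[f]\subseteq E\times R$ is closed. A *lattice of functions* is a non-empty set of closed convex functions in which the maximum and the greatest closed convex minorant of any two members exist and again belong to the set. The epigraphs then form a representation of the dual lattice.

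As in [4], 5.3, but without assuming reflexivity, let $\mathfrak D$ be the class of closed convex functions $f$ on $E$ such that:

(i) the domain of $f$ has an interior point;

(ii) $f(x)\ge\varrho\|x\|-\sigma+\xi_0x$ for all $x$, for some $\varrho>0$, $\sigma\in R$ and $\xi_0\in E'$.

The equivalent norms on $E$ form a lattice of functions in $\mathfrak D$. Their unit balls represent the dual lattice.

**1.3.** *If $f\in\mathfrak D$, then $[f]$ has interior points and is well positioned. If $f\le g$ are in $\mathfrak D$, then every closed convex set between $[g]$ and $[f]$ is the epigraph of a function in $\mathfrak D$.*

Proof. The first assertion about $[f]$ follows from [4], 2.8 and 2.10. For $(x,t)\in[f]$, the number $h=t-\xi_0x+\sigma$ satisfies $\|x\|\le h/\varrho$ and $|t|\le h+\|\xi_0\|\,\|x\|+|\sigma|$. Hence $[f]$ is well positioned.

A closed convex set containing $[g]$ contains a vertical half-line, and so is invariant under upward translations. If it lies in $[f]$, it is the epigraph of a closed convex function. This function inherits (i) from $g$ and (ii) from $f$.

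## 2. A necessary condition

**2.1. Theorem.** *If a finite lattice $L$ has a representation in a Banach space by well positioned sets with interior points, then $L$ is congruence uniform.*

Proof. We may assume that the origin is interior to $C_0$. The gauges $\gamma_a$ of the sets $C_a$ are then continuous and sublinear. Choose $\xi$ and $\sigma>0$ with $\|x\|\le\xi x+\sigma$ on $C_1$. By homogeneity, $\|x\|\le\xi x+\sigma\gamma_1(x)$ for all $x$. Thus the distinct sublinear functions $p_a=\gamma_a+\xi/\sigma$ lie between two positive multiples of the norm. They satisfy

$$p_{a\wedge b}=\max(p_a,p_b),\qquad p_{a\vee b}(x)=\inf_{y+z=x}\bigl(p_a(y)+p_b(z)\bigr),\tag{1}$$

because the gauges do and addition of a linear function preserves both formulas.

Fix $N>0$ with $p_0\le(1+N)p_1$. For a join-irreducible $j$, let $\delta(j)>0$ be the least number such that $p_{j_*}\le(1+\delta(j))p_j$. We claim that

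$$j\to k\quad\text{implies}\quad\frac1{\delta(j)}\ge\frac1{\delta(k)}+\frac1N.\tag{2}$$

Let $j\le k\vee c$ and $j\not\le q$, where $q=k_*\vee c$. We also have $j\not\le k$, since otherwise $j\le k_*$. Hence $j\wedge q\le j_*$ and $j\wedge k\le j_*$, so that

$$p_{j_*}\le\max(p_j,p_q),\qquad p_{j_*}\le\max(p_j,p_k).$$

Suppose that $p_j(x)<1$. Then $p_{k\vee c}(x)<1$, and we can write $x=y+z$ with $p_k(y)=\lambda$ and $p_c(z)\le1-\lambda$, where $0\le\lambda\le1$. It follows that

$$p_q(x)\le p_{k_*}(y)+p_c(z)\le1+\lambda\delta(k),$$

$$p_k(x)\le p_k(y)+p_k(z)\le1+(1-\lambda)N .$$

Consequently

$$p_{j_*}(x)\le1+\min\bigl(\lambda\delta(k),(1-\lambda)N\bigr)\le1+\frac{\delta(k)N}{\delta(k)+N}.$$

This proves (2). Therefore $\to$ has no cycle in $L$.

Now put $B_a=\{\eta\in X'\mid\eta\le p_a\}$. This is a weak* compact convex set with support function $p_a$, and it has interior points in the norm topology. By (1), $B_{a\vee b}=B_a\cap B_b$. The set $\operatorname{conv}(B_a\cup B_b)$ is weak* compact and has support function $\max(p_a,p_b)$, so it equals $B_{a\wedge b}$. Thus $(B_a)$ represents the dual of $L$ by bounded sets with interior points. By the first part of the proof, the dual has no cycle either, and 1.1 applies.

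## 3. Labelled graphs

Let $L$ be a finite lattice. An *$L$-graph* is a finite directed graph without directed cycles in which each edge has a label in $L$. For $a\in L$ we use the following terms.

- An edge is *$a$-active* if its label is $\ge a$.
- A set $U$ of vertices is *$a$-closed* if no $a$-active edge leads from $U$ to its complement.
- An *$a$-piece* is a non-empty $a$-closed set which is connected by the $a$-active edges within it, directions being ignored.

An $a$-closed set is $b$-closed for every $b\ge a$. Unions of $a$-closed sets are $a$-closed. Every $a$-closed set is the disjoint union of its components with respect to the $a$-active edges, and these are $a$-pieces.

The graph is called *exact* if, for all $a,b\in L$:

(M) every set which is $a$-closed and $b$-closed is $(a\wedge b)$-closed;

(J) every $(a\vee b)$-piece is $a$-closed or $b$-closed.

A *switch of value $v\in L$* is an exact $L$-graph with two distinct terminals, an *entrance* $s$ without incoming edges and an *exit* $t$ without outgoing edges, such that for all $w,a,b\in L$:

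(S1) If $w\le v$, there is a directed path of $w$-active edges from $s$ to $t$. If $w\not\le v$, there is not even an undirected one.

(S2) Every $w$-piece containing $t$ is $0$-closed.

(S3) Either all $(a\vee b)$-pieces containing $s$ are $a$-closed, or all of them are $b$-closed.

The other vertices of a switch are called *inner*. A single edge with label $1$ is a switch of value $1$.

**3.1.** *Let a switch $S$ of value $v$ be a subgraph of an $L$-graph, attached to the rest only at its terminals. Let $U$ be a $w$-piece of the whole graph which does not consist solely of inner vertices of $S$. Then, within $S$, the set $U\cap S$ is the union of a $0$-closed set and at most one $w$-piece which contains the entrance but not the exit. The latter can occur only if $w\not\le v$.*

Proof. The set $U\cap S$ is $w$-closed in $S$. A component of it without a terminal would be a component of $U$, hence all of $U$, which is excluded. A component containing the exit is $0$-closed by (S2). If $w\le v$, a component containing the entrance also contains the exit, by (S1).

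The exceptional piece in 3.1 will be called the *loose piece* of $U$ in $S$.

**3.2.** *If there are switches of values $v_1$ and $v_2$, there is a switch of value $v_1\wedge v_2$.*

Proof. Join the switches $S_1,S_2$ in series, identifying the exit of $S_1$ with the entrance of $S_2$. Condition (M) can be checked on the two parts separately, and (S1) is clear.

Let $U$ be a $w$-piece, where $w=a\vee b$. If $U$ consists of inner vertices of one part, it is $a$-closed or $b$-closed because that part is exact. Otherwise 3.1 applies to both parts. If there is a loose piece in $S_1$, then $w\not\le v_1$, and $U$ does not meet $S_2$ by (S1). So there is at most one loose piece altogether, and (J) follows.

A loose piece in either part prevents $U$ from containing the exit of $S_2$, again by (S1). This gives (S2). Finally, suppose that $U$ contains the entrance of $S_1$. Its loose piece can only lie in $S_1$ if $w\not\le v_1$, and only in $S_2$ if $w\le v_1$. Thus (S3) follows from (S3) for the part in question.

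We say that a switch *separates* the pair $(a,b)$ if its value is $\ge b$ and no edge entering its exit is $a$-active. The set of all vertices other than the exit is then $a$-closed, and by (S1) it is not $b$-closed.

**3.3.** *If every pair $(a,b)$ with $a\not\le b$ is separated by a switch, then every $v\in L$ is the value of a switch.*

Proof. The values include $1$ and are closed under meets, by 3.2. Let $v'$ be the least value above $v$, and suppose that $v'\not\le v$. A switch separating $(v',v)$ has value $\ge v$, hence $\ge v'$. It therefore has a $v'$-active path to its exit, contrary to the definition of separation.

**3.4. Theorem.** *If $L$ is a finite congruence uniform lattice, every pair $(a,b)$ with $a\not\le b$ is separated by a switch.*

Proof. There is nothing to prove for the one-element lattice. By 1.1 it suffices to assume the statement for $L$ and prove it for $L'=L[I]$, where $I=[u,v]$. Put $j=(u,1)$ and $m=(v,0)$. Then $j\not\le m$, and the definition of the order gives, for $w\in L'$:

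$$\text{if }\theta w\le v\text{ or }\theta w\ge u,\text{ then either }w\le m\text{ or }w\ge j.\tag{3}$$

Every $L$-graph becomes an $L'$-graph when each label $c$ is replaced by the greatest element of $\theta^{-1}(c)$. An edge is then $w$-active exactly when it was $\theta w$-active, so switches remain switches. In this way all pairs $(a,b)$ with $\theta a\not\le\theta b$ are separated. The remaining pairs with $a\not\le b$ satisfy $a\ge j$ and $b\le m$. It is therefore enough to find a switch of value $m$ which separates $(j,m)$.

We build it in three steps.

1. For every $z\in L$ with $u\not\le z$, take a switch $S_z$ over $L$ separating $(u,z)$. Let these switches have a common exit $t$ and be otherwise disjoint. Denote by $W$ the set of all their vertices other than $t$. (If $u=0$, then $W$ is empty and we have only the vertex $t$.)
2. By 3.3 there is a switch $O$ of value $v$ over $L$. Add a new vertex $s$ and, for *every* $x\in W$, a copy $O_x$ of $O$ with entrance $s$, exit $x$ and new inner vertices.
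3. Regard the result as an $L'$-graph, and add an edge $e$ from $s$ to $t$ with label $m$.

The graph has no directed cycle, no edge enters $s$, and no edge leaves $t$. No edge entering $t$ is $j$-active. It remains to verify that the graph is a switch of value $m$.

a) *Condition* (S1) *holds.*

Proof of a). If $w\le m$, the edge $e$ is $w$-active. Let $w\not\le m$, so that $e$ is not $w$-active. If $\theta w\not\le v$, no $w$-active path crosses any $O_x$, and $s$ is cut off from $W\cup\{t\}$. If $\theta w\le v$, then $w\ge j$ by (3), and no edge at $t$ is $w$-active.

b) *Condition* (M) *holds.*

Proof of b). Let $U$ be $a$-closed and $b$-closed, and put $c=a\wedge b$. Then $U$ is $c$-closed on every $S_z$ and every $O_x$. Only the edge $e$ remains. So suppose that $c\le m$ and $s\in U$; we must show that $t\in U$.

Since $\theta c\le v$, the switches $O_x$ give $W\subseteq U$. If $u\not\le\theta c$, the switch $S_{\theta c}$ has a $c$-active directed path from a vertex of $W$ to $t$, whence $t\in U$. If $u\le\theta c$, then (3) applies to both $a$ and $b$. They are not both $\ge j$, because $c\le m$. So one of them is $\le m$. The edge $e$ is active for that element, and again $t\in U$.

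c) *Conditions* (J), (S2) *and* (S3) *hold.*

Proof of c). Let $w=a\vee b$, and let $U$ be a $w$-piece.

*Case 1: $s\in U$ and $\theta w\le v$.* Then $W\subseteq U$, and by 3.1 the set $U$ is $0$-closed on every $O_x$. If $w\le m$, then $t\in U$, and $U$ is $0$-closed in the whole graph. If $w\not\le m$, then $t\notin U$ by a). Every edge leaving $U$ then enters $t$, so $U$ is $j$-closed. One of $a,b$, say $a$, is not $\le m$. By (3) we have $a\ge j$, and $U$ is $a$-closed. The choice of $a$ does not depend on $U$.

*Case 2: $s\in U$ and $\theta w\not\le v$.* Then $U$ misses $W\cup\{t\}$, and each $U\cap O_x$ is a $w$-piece of $O_x$ containing the entrance. By (S3) for $O$ we may suppose that all $w$-pieces of $O$ containing the entrance are $a$-closed. This choice depends on neither $x$ nor $U$. One such piece is the $w$-component of the entrance in $O$, and it misses the exit. Hence $\theta a\not\le v$ by (S1), and $e$ is not $a$-active. Thus $U$ is $a$-closed.

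*Case 3: $s\notin U$.* If $U$ consists of inner vertices of one $O_x$, we use (J) for $O_x$. Otherwise $U$ is $0$-closed on all $O_x$ by 3.1, and $e$ does not leave $U$. A simple path within $U$ between vertices of $W\cup\{t\}$ cannot enter any $O_x$, since it could only leave through $s$. So if $t\notin U$, the set $U\cap W$ is a $w$-piece of a single $S_z$, and $U$ is $a$-closed or $b$-closed by (J) for $S_z$. If $t\in U$, each $U\cap S_z$ is a $w$-piece containing the exit, and $U$ is $0$-closed by (S2) for the $S_z$.

The three cases prove (J), and Cases 1 and 2 prove (S3). Whenever $t\in U$, the set $U$ was found to be $0$-closed, which is (S2). This completes the proof of the theorem.

## 4. Representations by convex sets with interior points

The following observation will be used twice.

**4.1.** *Let two convex sets lie in opposite closed halfspaces bounded by a hyperplane $H$. If both lie in a convex set $Y$, and both contain $Y\cap H$, then their union is convex.*

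Proof. A segment from one set to the other meets $H$ in a point of $Y$. This point belongs to both sets.

**4.2. Theorem.** *Let $L$ be a finite congruence uniform lattice. For some $d=d(L)\ge3$ there is a representation $(Q_a)$ of $L$ by $d$-dimensional polytopes in $R^{d-1}\times R$ such that, for all $a$,*

$$\{(y,0)\mid\gamma(y)\le1\}\ \subseteq\ Q_a\ \subseteq\ \{(y,t)\mid t\ge0,\ \gamma(y)+t\le1\}.\tag{4}$$

*Here $\gamma$ is the gauge of a polytope in $R^{d-1}$ having the origin as an interior point.*

Proof. a) *A representation by polytopes with interior points.* For each pair $a\not\le b$ take a separating switch, by 3.4. Their disjoint union, together with four isolated vertices, is an exact $L$-graph. Number its vertices $1,\dots,d+1$ so that all edges lead from smaller to larger numbers. Put

$$K_a=\{x\in R^{d+1}\mid x\ge0,\ \ x_i\le x_k\text{ for each $a$-active edge from $i$ to $k$}\}.$$

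A non-negative vector $x$ belongs to $K_a$ exactly when all the sets $\{i\mid x_i>r\}$, $r\ge0$, are $a$-closed. Hence (M) gives $K_a\cap K_b=K_{a\wedge b}$. Decomposition into these level sets, and then into components, shows that the cone $K_a$ is generated by the indicator vectors of the $a$-pieces. Hence (J) gives $K_a+K_b=K_{a\vee b}$. The cones are distinct because of the separating switches.

The polytopes $P_a=\{x\in K_a\mid\sum x_i=1\}$ therefore represent $L$. They have dimension $d$, since $K_0$ contains all $x$ with $0\le x_1\le\dots\le x_{d+1}$.

b) *A common facet.* For a representation by $d$-dimensional polytopes, call a chain $F^1\supset\dots\supset F^r$ of faces of $P_1$ *good* if

$$\dim F^i=\dim(F^i\cap P_0)=d-i\quad(1\le i\le r),\qquad F^r\subseteq P_0 .$$

The representation in a) has a good chain of length $d$, namely $F^i=\{x\in P_1\mid x_1=\dots=x_i=0\}$. We show that a good chain of length $r\ge2$ can be shortened by changing the representation.

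Let $H$ be the hyperplane spanned by $F^1$. For each $a$, the set $P_a\cap H$ is a facet of $P_a$. A relative interior point of $P_0\cap H$ satisfies strictly all the other facet inequalities of all the $P_a$. Choose a nearby point $p$ which also satisfies them strictly but lies on the far side of $H$. By 4.1, with $Y$ defined by the other facet inequalities of $P_a$,

$$P_a':=\operatorname{conv}(P_a\cup\{p\})=P_a\cup\operatorname{conv}\bigl((P_a\cap H)\cup\{p\}\bigr).$$

The first expression shows that joins are preserved. The second shows that meets are preserved and that the $P'_a$ are distinct.

For $i\ge2$, the face $F^i$ lies in a facet of $P_1$ whose inequality $p$ violates, and in another whose inequality $p$ satisfies strictly. Hence $\operatorname{conv}(F^i\cup\{p\})$ is a face of $P_1'$ ([8], Theorem 5.2.1). These faces, for $i=2,\dots,r$, form a good chain of length $r-1$ for $(P'_a)$.

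After finitely many steps we obtain a representation, again denoted $(P_a)$, in which a facet $F$ of $P_1$ is contained in $P_0$.

c) *A projective transformation.* Choose affine coordinates $(y,t)$ such that $t\ge0$ on $P_1$, $t=0$ on $F$, and the origin is a relative interior point of $F$. Let $\gamma$ be the gauge of $F$. For a large $\lambda>0$, the inequality $\gamma(y)\le1+\lambda t$ holds at the vertices of $P_1$, hence on $P_1$. The map

$$(y,t)\longmapsto\frac{(y,t)}{1+(\lambda+1)t}$$

is injective on the halfspace $t\ge0$, maps segments onto segments and fixes $F$. The images $Q_a$ of the $P_a$ therefore represent $L$, and they satisfy (4).

We next attach a small copy of this representation to a convex set in a Banach space.

**4.3.** *Let $L$ be a finite congruence uniform lattice, and let $X$ be a Banach space with $\dim X\ge d(L)$. Let $M\subseteq X$ and $z\in X$, and suppose that $\|x-z\|\le\xi(x-z)$ on $M$ for some non-zero $\xi\in X'$. Then for every ball $U$ about $z$ there are a closed convex set $Z\supseteq M$ and a representation $(T_a)$ of $L$ by subsets of $U$ such that $(Z\cup T_a)$ is also a representation of $L$.*

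Proof. Take $z$ as the origin. Write $X$ as a topological direct sum $R^{d-1}\oplus X_0\oplus R$, with points $x=(y,w,t)$ and $t=-\xi x$. With $Q_a$ and $\gamma$ from 4.2, put $\Gamma(x)=\gamma(y)+\|w\|$ and

$$\widetilde Q_a=\{(y,w,t)\mid\|w\|\le1,\ (y,t)\in(1-\|w\|)Q_a\}.$$

Since $Q_a$ is compact and convex and contains the origin, $\widetilde Q_a$ is closed, convex and bounded. Looking at the sections with fixed $w$, we see that $(\widetilde Q_a)$ represents $L$. By (4),

$$\{t=0,\ \Gamma\le1\}\subseteq\widetilde Q_a\subseteq\{t\ge0,\ \Gamma+t\le1\}.$$

Choose $\lambda>0$ with $\Gamma(x)\le\lambda\|x\|$ on $X$. On $M$ we then have $t\le0$ and $\Gamma+\lambda t\le0$. Let $T_a$ be the image of $\widetilde Q_a$ under $(y,w,t)\mapsto\varepsilon(y,w,t/\lambda)$, where $\varepsilon>0$ is so small that $T_1\subseteq U$. Put

$$Y=\{\Gamma+\lambda t\le\varepsilon\},\qquad Z=Y\cap\{t\le0\}.$$

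Then $M\subseteq Z$ and $Y\cap\{t=0\}\subseteq T_a\subseteq Y\cap\{t\ge0\}$. By 4.1 the closed sets $Z\cup T_a$ are convex. They are distinct, and they inherit both lattice operations from $(T_a)$.

**4.4. Theorem.** *Let $A\subsetneq B$ be non-empty closed convex sets in a Banach space $X$, where $A$ is well positioned and $B$ has interior points. Let $L_1,L_2,\dots$ be finite congruence uniform lattices with $d(L_n)\le\dim X$ for all $n$. Then the product $\prod L_n$ has a representation by sets between $A$ and $B$. If $A$ and $B$ are symmetric about the origin, the sets can be chosen symmetric.*

Proof. As $B$ is the closure of its interior, it has an interior point $z\notin A$. Choose $\xi_1\in X'$ with $\xi_1(x-z)\ge1$ on $A$, and choose a ball $U\subseteq B$ about $z$, of radius $r$.

In general put $M=A$, but in the symmetric case put $M=A\cup(-U)$. In that case $0\in A$, so $\xi_1(-2z)\ge2$. For small $r$ we therefore have $\xi_1(x-z)\ge1$ on all of $M$. In both cases $M$ is well positioned and lies in $B$. Adding a large multiple of $\xi_1$ to a functional which shows that $M$ is well positioned, we obtain $\xi\in X'$ with

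$$\xi(x-z)\ge\|x-z\|+r\qquad(x\in M).$$

We now choose one point of $U$ for each factor $L_n$. Take independent vectors $e_1,e_2\in\ker\xi$ of norm at most $r/4$, with biorthogonal functionals $\eta_1,\eta_2\in X'$. Put $K=\|\eta_1\|+\|\eta_2\|+1$ and, for $n\ge1$,

$$s_n=2^{-n},\qquad z_n=z+s_ne_1+s_n^2e_2,\qquad\zeta_n=\eta_2-2s_n\eta_1+K\xi .$$

On $M$ we have $\xi(x-z_n)\ge\|x-z_n\|$, and hence $\zeta_n(x-z_n)\ge\|x-z_n\|$. For $k\ne n$,

$$\zeta_n(z_k-z_n)=(s_k-s_n)^2\ge\tfrac14\max(s_k,s_n)^2 .$$

Choose $c$ with $0<c\le r/2$ and $c\|\zeta_n\|\le1/8$ for all $n$. Let $U_k$ be the ball about $z_k$ of radius $cs_k^2$. Then $U_k\subseteq U$, and $\zeta_n(x-z_n)\ge s_n^2/8$ on $U_k$ for every $k\ne n$. A large multiple of $\zeta_n$ thus satisfies the hypothesis of 4.3 for the point $z_n$ and the set $M\cup\bigcup_{k\ne n}U_k$. We obtain a closed convex set $Z^n$ containing this set, and sets $T^n_a\subseteq U_n$ for $a\in L_n$.

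Put $Z=B\cap\bigcap_nZ^n$, so that $M\subseteq Z$. For $a=(a_n)\in\prod L_n$ define

$$C_a=B\cap\bigcap_n\bigl(Z^n\cup T^n_{a_n}\bigr)=Z\cup\bigcup_nT^n_{a_n}.$$

The two expressions agree because $T^n_{a_n}\subseteq B\cap Z^k$ for $k\ne n$. The first shows that $C_a$ is closed and convex and that meets are preserved. The second then shows that joins are preserved. If $a_n\not\le b_n$, some point of $T^n_{a_n}$ lies outside $Z^n\cup T^n_{b_n}$, and this point is in $C_a\setminus C_b$. So $(C_a)$ is a representation between $A$ and $B$.

In the symmetric case $-U\subseteq Z$, and therefore

$$C_a\cap(-C_a)=\bigl(Z\cap(-Z)\bigr)\cup\bigcup_n\bigl(T^n_{a_n}\cup(-T^n_{a_n})\bigr).$$

The same three arguments show that these symmetric sets form a representation between $A$ and $B$.

## 5. Convex functions and norms

The main theorem now follows.

**5.1. Theorem.** *Let $E$ be an infinite-dimensional Banach space. Let $f\le g$ be distinct functions in $\mathfrak D$, and let $p\le q$ be distinct equivalent norms on $E$. For a finite lattice $L$ the following are equivalent:*

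(a) *$L$ is congruence uniform.*

(b) *$L$ is isomorphic to a lattice of functions in $\mathfrak D$.*

(c) *$L$ is isomorphic to a lattice of functions between $f$ and $g$.*

(d) *$L$ is isomorphic to a lattice of norms between $p$ and $q$.*

*If instead $E$ is finite-dimensional, each of* (b), (c), (d) *still implies* (a), *and* (a) *implies the others provided that $\dim E\ge d(L)$.*

Proof. Clearly (c) and (d) imply (b). If (b) holds, then by 1.3 the epigraphs represent the dual of $L$ by well positioned sets with interior points. So 2.1 gives (a).

Assume (a), and apply 4.4 with every $L_n$ equal to the dual of $L$, which embeds diagonally in the product. Taking $X=E\times R$, $A=[g]$ and $B=[f]$, we obtain (c) by 1.3. Taking $X=E$, with $A$ and $B$ the unit balls of $q$ and $p$, we obtain (d) from the symmetric case.

The restriction expressed by 5.1 cannot be strengthened to a lattice identity.

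**5.2. Theorem.** *Let $E$ be an infinite-dimensional Banach space, and let $f,g,p,q$ be as in 5.1. The free lattice on countably many generators is isomorphic to a lattice of functions between $f$ and $g$, and to a lattice of norms between $p$ and $q$. In particular, an identity valid in either of these two intervals is valid in all lattices.*

Proof. By 1.2, any two distinct elements of the free lattice have distinct images in some finite congruence uniform lattice. There are countably many pairs of elements, so the free lattice embeds in a product of a sequence of such lattices. Apply 4.4 to their duals, as in the preceding proof.

## 6. Functions satisfying weaker conditions

**6.1.** *If $\dim E\ge2$, neither of the conditions* (i), (ii) *defining $\mathfrak D$ is by itself sufficient for the implication* (b) $\Rightarrow$ (a) *in 5.1.*

Proof. Let $L$ be the lattice of sets of consecutive integers in $\{1,2,3,4\}$, including the empty set. It has the cycle $\{2\}\to\{3\}\to\{2\}$. It is represented in the plane by the sets

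$$\operatorname{conv}\bigl(\{(0,0)\}\cup\{(i,1)\mid i\in I\}\bigr),\qquad I\in L.$$

If the plane is placed in $E$, the indicator functions (zero on the set, $+\infty$ outside) satisfy (ii) and form a lattice dual to $L$. If it is placed in $E'$, the support functions on $E$ satisfy (i) and, by [4], 4.4, form a lattice isomorphic to $L$.

Brøndsted's class $\mathfrak C$ contains the indicator functions of all closed subspaces. This already removes every restriction. The following elementary statement is included for comparison, with no claim of priority.

**6.2.** *Every countable lattice $L$ has a representation by closed subspaces in every infinite-dimensional Banach space. Consequently, in an infinite-dimensional reflexive space every countable lattice is isomorphic to a lattice of functions in $\mathfrak C$.*

Proof. We may work in a separable infinite-dimensional closed subspace $X$. We build increasing finite linearly independent sets $V\subseteq X$ and $\Phi\subseteq X'$. Their members carry labels $c(\cdot)\in L$, subject to the rule

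$$\xi x=0\quad\text{whenever }x\in V,\ \xi\in\Phi\text{ and }c(x)\le c(\xi).$$

At any stage, let $N_a$ be the common kernel of the members of $\Phi$ with label $\ge a$. A vector of $N_a$ can be adjoined with label $a$ after an arbitrarily small perturbation. Indeed, the common kernel of all of $\Phi$ is infinite-dimensional, and a perturbation from it restores independence. The corresponding remark applies to functionals. Hence the following tasks can be performed at any stage, for rational $\varepsilon>0$.

1. Given $a\not\le b$, adjoin with label $a$ a vector $x\notin\operatorname{span}V$ annihilated by $\Phi$. Then adjoin with label $b$ a functional which is $1$ at $x$ and vanishes on the earlier vectors.
2. Given $x\in V$ with $c(x)\le a\vee b$, adjoin vectors with labels $a$ and $b$ whose sum is within $\varepsilon$ of $x$. To do so, use the independence of $\Phi$ to find $x_1$ with $\xi x_1=0$ when $c(\xi)\ge a$, and $\xi x_1=\xi x$ for the other $\xi\in\Phi$. Then $x_1\in N_a$ and $x-x_1\in N_b$.
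3. Dually, given $\xi\in\Phi$ with $c(\xi)\ge a\wedge b$, adjoin functionals with labels $a$ and $b$ whose sum is within $\varepsilon$ of $\xi$.
4. Given $a\in L$ and a point $y$ of a fixed countable dense subset of $X$, adjoin a vector with label $a$ within $\varepsilon$ of $y$, provided that $\operatorname{dist}(y,N_a)<\varepsilon$.

Only countably many tasks arise, and we arrange that each is eventually performed. Let $X_a$ be the intersection of the spaces $N_a$ over all stages. These closed subspaces increase with $a$. By task 4, the vectors with label $a$ are dense in $X_a$. Task 2 then gives $X_{a\vee b}=\overline{X_a+X_b}$, task 3 gives $X_{a\wedge b}=X_a\cap X_b$, and task 1 shows that the $X_a$ are distinct. The last assertion follows by applying this to the dual lattice.
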